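\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\asum}{\alpha_{\mathrm{sum}}}
\newcommand{\Alt}{\operatorname{Alt}}

\begin{document}

\title{The exact price of simultaneous optimality in sequential multiple testing with multiple hypotheses and prior information}
\author{Claude}
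\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we consider the sequential classification of several independent data streams, each into one of several hypotheses, under familywise error constraints and arbitrary prior information on the hypothesis configuration. Xing (2026) showed that one procedure minimizes the expected sample size under all configurations to first order. We determine, up to an additive $o(1)$, all vectors of expected sample sizes that one procedure can achieve. They are described by a convex program that divides each error level among the wrong decisions competing for it. This yields
(i) the exact minimax regret and a procedure that attains it,
(ii) a bound on this regret that is logarithmic in the number of streams for every prior, when the log-likelihood ratios are non-arithmetic, and
(iii) for equal levels and finite variances, a combinatorial criterion for the regret to vanish.
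The main result needs only positive and finite Kullback--Leibler divergences, and holds as $\amax|\log\amin|\to0$. For unrestricted levels we show that the minimax regret is $O(\log(2+\amax|\log\amin|))$ and that this order is attained.
\end{abstract}

\section{Introduction}
Consider several independent data streams that are observed over time, each governed by one of finitely many candidate distributions. A decision maker has to label all streams after as few observations as possible, while keeping the probability of each kind of mislabeling below a given level. Problems of this form appear in multichannel detection and in clinical trials with several endpoints \cite{TNB,BS}.

For two hypotheses per stream, asymptotically optimal procedures were obtained in \cite{SF17,SF19}. Xing \cite{Xing} treated any number of hypotheses and any set $\cA$ of a priori possible configurations. The main result there \cite[Corollary IV.1]{Xing} is that one reliable procedure satisfies $\Exp_H[T]/\cL_H\to1$ for all $H\in\cA$, where $\cL_H$ is the least expected sample size under $H$ among reliable procedures. This leaves open the size of the \emph{regret} $\Exp_H[T]-\cL_H$. For two hypotheses per stream and under a second moment condition, Liu and Song \cite{LS} proved that several known procedures have bounded regret. Their bound carries a factor $|\cA|$ and does not identify how small the regret can be.

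The first contribution of this work is to identify, up to $o(1)$, the whole set of regret vectors $(\Exp_H[T]-\cL_H)_{H\in\cA}$ that reliable procedures can achieve, and to give a procedure that reaches any point of this set. In particular we find the minimax regret, and we see that it usually does not vanish. We use only the distributional assumption of \cite{Xing}. The log-likelihood ratios may have infinite variance, and they may be arithmetic if randomized thresholds are allowed.

The closest results of this precision concern other error constraints. Lorden \cite{Lorden77} showed, under second moments, that a matrix sequential probability ratio test is optimal within $o(1)$ among tests whose matrix of error probabilities is entrywise no larger than its own; see the survey \cite{BT}. Familywise constraints do not fix this matrix, and choosing it is the problem solved here. Fellouris and Tartakovsky \cite{FT} tested a simple null against finitely many alternatives and minimized weighted expected sample sizes within $o(1)$. Their weights describe the sharing of a single error level. Expansions of the expected sample size of given multihypothesis tests were derived in \cite{DTV}. From \cite{Lorden77} we borrow the comparison of a multidimensional optimal stopping problem with one-dimensional ones, and the principle that only one likelihood ratio matters at the stopping time. We avoid higher moments by expanding only \emph{differences} of expected sample sizes.

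The second contribution concerns the error levels. The exact result holds as $\amax|\log\amin|\to0$, which covers, e.g., levels that are arbitrary fixed powers of each other. For unrestricted levels we find the worst-case order of the minimax regret. It is unbounded, so the first-order theorem of \cite{Xing} cannot be upgraded to bounded regret throughout its regime $\amax\to0$.

To see where the regret comes from, suppose that at most one of $K$ streams carries a signal. When there is no signal, the false positive level $\alpha$ must cover $K$ different wrong decisions. A procedure tuned to a signal in stream $k$ can spend nearly all of $\alpha$ on the $k$th of them. If that decision receives only $x_k\alpha$, then $\log(1/x_k)$ more units of evidence are needed to make it, and $\sum_kx_k\le1$. In general there are two further difficulties. One wrong decision, such as a cyclic error, may draw on several levels at once. Moreover, many alternatives may be equally close to the truth, so the one that delays stopping is random.

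Section \ref{sec:form} sets up the problem. Section \ref{sec:lb} gives the lower bound, and Section \ref{sec:meth} the procedure that matches it. Section \ref{sec:ex} works out examples, Section \ref{sec:rates} treats unrestricted levels, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem formulation}\label{sec:form}
We use the model of \cite{Xing}. There are $K$ independent streams $\{X^k(n):n\ge1\}$ of i.i.d.\ observations. The density in stream $k$ is one of $f^k_1,\ldots,f^k_M$, and we assume that
\begin{equation}\label{assump}
I^k_{i,j}:=\int f^k_i\log\frac{f^k_i}{f^k_j}\in(0,\infty)\quad\text{for all }k\in[K],\ i\ne j\in[M].
\end{equation}
A \emph{configuration} $H=(H^1,\ldots,H^K)\in[M]^K$ lists the hypothesis of every stream, and $H_i:=\{k:H^k=i\}$. We write $\Pro_H,\Exp_H$ for the corresponding law and expectation, and $H\triangle A:=\{k:H^k\ne A^k\}$. The prior information is a set $\cA\subseteq[M]^K$ with $|\cA|\ge2$, and
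\[
\Alt_{i,j}(H):=\{A\in\cA:H_i\cap A_j\ne\emptyset\}.
\]

Let $\cF(n)$ be generated by the first $n$ observations of all streams and by an independent uniform variable $U$ on $(0,1)$. A \emph{procedure} consists of a stopping time $T$ and an $\cF(T)$-measurable decision $D\in[M]^K$. Given levels $\balpha=(\alpha_{i,j})_{i\ne j}$ in $(0,1/2]$, the class $\Delta(\balpha,\cA)$ of \emph{reliable} procedures is defined by
\[
\Pro_H(T<\infty)=1\quad\text{and}\quad\Pro_H(H_i\cap D_j\ne\emptyset)\le\alpha_{i,j}\qquad\text{for all }H\in\cA,\ i\ne j.
\]
The optimal expected sample size under $H$ and the \emph{minimax regret} are
\[
\cL_H:=\inf_{(T,D)\in\Delta(\balpha,\cA)}\Exp_H[T],\qquad
\cR(\balpha,\cA):=\inf_{(T,D)\in\Delta(\balpha,\cA)}\ \max_{H\in\cA}\big\{\Exp_H[T]-\cL_H\big\}.
\]

Let $\amax,\amin,\asum$ be the maximum, minimum and sum of the levels, and put
\[
\kappa:=\amax|\log\amin|.
\]
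Note that $\kappa\to0$ implies $\amax\to0$. In all limits, $K$, $M$, $\cA$ and the densities are fixed, and $C$ denotes a constant that depends only on them and may change from line to line.

\section{Universal lower bound}\label{sec:lb}
In this section, we bound from below the regrets of a reliable procedure under all configurations jointly. The bound has three ingredients.

The first describes how the levels are shared. For distinct $H,A\in\cA$, let
\[
\bar\alpha_{H,A}:=\min\{\alpha_{i,j}:i\ne j,\ A_i\cap H_j\ne\emptyset\}.
\]
Every reliable procedure has $\Pro_A(D=H)\le\bar\alpha_{H,A}$. An \emph{allocation} is an array $x=(x_{H,A})_{H\ne A\in\cA}$ with entries in $(0,1]$ such that
\begin{equation}\label{alloc}
\sum_{H\in\Alt_{i,j}(A)}x_{H,A}\,\bar\alpha_{H,A}\le\alpha_{i,j}\qquad\text{for all }A\in\cA,\ i\ne j.
\end{equation}
The set $\cX(\balpha)$ of allocations is convex and contains the constant array $1/|\cA|$.

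The second consists of renewal constants. Let $\ell^k_i(n):=\sum_{t\le n}\log f^k_i(X^k(t))$ and
\[
Y_{H,A}(n):=\sum_{k\in H\triangle A}\big(\ell^k_{H^k}(n)-\ell^k_{A^k}(n)\big),\qquad
\sigma_{H,A}(t):=\inf\{n\ge0:Y_{H,A}(n)\ge t\}.
\]
Under $\Pro_H$, $Y_{H,A}$ is a random walk with drift $I_{H,A}:=\sum_{k\in H\triangle A}I^k_{H^k,A^k}$. In the rest of this paragraph all symbols carry the subscript $H,A$. The \emph{span} $d$ is the largest positive number with $Y(1)\in d\mathbb Z$ a.s., and $d:=0$ if there is none. If $d>0$, put $G:=d\mathbb Z$ and $\gamma:=d/(1-e^{-d})$. If $d=0$, put $G:=\mathbb R$ and $\gamma:=1$. Let $\lfloor t\rfloor_G$ be the largest element of $G$ not exceeding $t$, and define
\[
\nu:=\lim_{t\to\infty,\,t\in G}\Exp_H\big[e^{t-Y(\sigma(t))}\big]\in(0,1],\qquad
\psi(t):=\lfloor t\rfloor_G+\gamma\big(1-e^{\lfloor t\rfloor_G-t}\big).
\]
The limit exists by the renewal theorem; see Appendix \ref{app:lem}. The function $\psi$ is continuous, its slope lies in $[\gamma e^{-d},\gamma]$, and $|\psi(t)-t|\le d$. We call the model \emph{non-arithmetic} if $d_{H,A}=0$ for all distinct $H,A\in\cA$.

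The third records which alternative is ruled out last. Let $a_{H,A}:=\lfloor|\log\bar\alpha_{H,A}|\rfloor_{G_{H,A}}$ and
\[
p_{H,A}:=\Pro_H\big(A\text{ maximizes }\sigma_{H,B}(a_{H,B})\text{ over }B\in\cA\setminus\{H\}\big),
\]
where ties are broken by a fixed order. These probabilities depend on $\balpha$, and $\sum_Ap_{H,A}=1$.

The \emph{regret of an allocation} under $H$ is
\begin{equation}\label{r}
r_H(x):=\sum_{A:\,p_{H,A}>0}\frac{p_{H,A}}{I_{H,A}}
\left[\psi_{H,A}\Big(\log\frac{p_{H,A}\nu_{H,A}}{x_{H,A}\bar\alpha_{H,A}}\Big)-\psi_{H,A}\Big(\log\frac{p_{H,A}\nu_{H,A}}{\bar\alpha_{H,A}}\Big)\right].
\end{equation}
It is convex in $x$, because $y\mapsto\psi(-\log y)$ is either $-\log y$ or a piecewise linear interpolation of it. In a non-arithmetic model the renewal constants cancel, and
\begin{equation}\label{rna}
r_H(x)=\sum_{A\in\cA\setminus\{H\}}\frac{p_{H,A}}{I_{H,A}}\log\frac1{x_{H,A}}.
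\end{equation}

\begin{theorem}\label{thm:lb}
Assume \eqref{assump} and let $\cA$ be arbitrary. For every $(T,D)\in\Delta(\balpha,\cA)$ there is an allocation $x\in\cX(\balpha)$, with $x_{H,A}=\Pro_A(D=H)/\bar\alpha_{H,A}+o(1)$, such that
\[
\Exp_H[T]\ge\cL_H+r_H(x)-o(1)\qquad\text{for all }H\in\cA.
\]
The $o(1)$ terms vanish as $\kappa\to0$, uniformly over $\Delta(\balpha,\cA)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Formula \eqref{rna} can be read as follows. If the decision $H$ receives only the share $x_{H,A}$ of the error probability available under $A$, then ruling out $A$ takes $\log(1/x_{H,A})/I_{H,A}$ more observations. This postpones stopping only when $A$ is the last alternative standing, which has probability $p_{H,A}$.

\section{Methodology}\label{sec:meth}
In this section, we turn any allocation into a reliable procedure whose regrets match \eqref{r}.

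\subsection{The proposed procedure}
Fix $x\in\cX(\balpha)$ and a tuning parameter $\epsilon\in(0,1/2)$. For each pair $H\ne A$, again omitting the subscript $H,A$, set
\begin{equation}\label{ts}
x^\epsilon:=(1-\epsilon)x+\frac{\epsilon}{|\cA|},\qquad
t:=\log\frac{(p+\epsilon)\nu}{x^\epsilon\bar\alpha},\qquad s:=\lfloor t\rfloor_G.
\end{equation}
By convexity, $x^\epsilon\in\cX(\balpha)$. If $d=0$, let $b^0:=t$. If $d>0$, let $b^0:=s+d$ when $U<(1-e^{s-t})/(1-e^{-d})$, and $b^0:=s$ otherwise. In both cases
\begin{equation}\label{b0}
b^0\in G,\qquad\Exp[b^0]=\psi(t),\qquad\Exp[e^{-b^0}]=e^{-t}.
\end{equation}
For a vector $b=(b_A)_{A\in\cA\setminus\{H\}}$, define the one-sided stopping time
\begin{equation}\label{tau}
\tau_H(b):=\inf\{n\ge0:Y_{H,A}(n)\ge b_A\text{ for all }A\in\cA\setminus\{H\}\}.
\end{equation}
Our thresholds are $b_{H,A}:=b^0_{H,A}+m_H$, where $m_H\ge0$ is the least integer for which $b_H:=(b_{H,A})_A$ satisfies
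\begin{equation}\label{calib}
\Pro_A\big(\tau_H(b_H)<\infty\big)\le x^\epsilon_{H,A}\bar\alpha_{H,A}\qquad\text{for all }A\in\cA\setminus\{H\}.
\end{equation}
Such an integer exists, since by Ville's inequality and \eqref{b0} the left side is at most $e^{-t_{H,A}-m_H}$. It is only a safeguard for moderate levels: we show that $m_H=0$ once $\amax$ is small.

As in \cite{Xing}, it suffices to compare with minimal alternatives. Write $B\prec A$ if $H\triangle B\subsetneq H\triangle A$ and $B$ agrees with $A$ on $H\triangle B$. Let $\widetilde{\Alt}(H)$ be the union, over $i\ne j$, of the sets of $\prec$-minimal elements of $\Alt_{i,j}(H)$. With the margin
\[
g:=1+\max_{H\in\cA}\ \max_{A,B\in\cA\setminus\{H\}}\big\{(b_{H,A}+\log\bar\alpha_{H,A})-(b_{H,B}+\log\bar\alpha_{H,B})\big\},
\]
we define
\begin{equation}\label{proc}
\begin{aligned}
\hat T_H:=\inf\big\{n\ge1:\ &\ell^k_{H^k}(n)-\ell^k_j(n)\ge g\text{ for all }k\in[K],\ j\ne H^k,\\
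&\text{and }Y_{H,A}(n)\ge b_{H,A}\text{ for all }A\in\widetilde{\Alt}(H)\big\}.
\end{aligned}
\end{equation}
The procedure stops at $\hat T:=\min_{H\in\cA}\hat T_H$, and $\hat D$ is the minimizer. Since $g>0$, at each time only the maximum likelihood configuration can satisfy \eqref{proc}. Apart from the margins, the online comparisons are thus those of \cite{Xing}. The thresholds now depend on the pair $(H,A)$ and are computed offline.

\subsection{Error control}
\begin{theorem}\label{thm:err}
For all $\cA$, $\balpha$, $x\in\cX(\balpha)$ and $\epsilon\in(0,1/2)$, we have $(\hat T,\hat D)\in\Delta(\balpha,\cA)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\subsection{Asymptotic optimality}
\begin{theorem}\label{thm:ub}
Assume \eqref{assump} and let $\cA$ be arbitrary. For every $\epsilon\in(0,1/2)$,
\[
\limsup_{\kappa\to0}\ \sup_{x\in\cX(\balpha)}\ \max_{H\in\cA}\big\{\Exp_H[\hat T]-\cL_H-r_H(x)\big\}\le C\epsilon.
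\]
Moreover, for fixed $\epsilon$ we have $\Exp_H[\hat T]/\cL_H\to1$ for all $H\in\cA$ as $\amax\to0$, with no condition on $\kappa$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Together, the three theorems give our main result.

\begin{corollary}\label{cor:main}
Assume \eqref{assump} and let $\cA$ be arbitrary. As $\kappa\to0$, the Hausdorff distance between the sets
\begin{gather*}
\big\{v\in\mathbb R^{\cA}:\text{some }(T,D)\in\Delta(\balpha,\cA)\text{ has }\Exp_H[T]-\cL_H\le v_H\text{ for all }H\big\},\\
\big\{v\in\mathbb R^{\cA}:\text{some }x\in\cX(\balpha)\text{ has }r_H(x)\le v_H\text{ for all }H\big\}
\end{gather*}
tends to zero. In particular,
\begin{equation}\label{minimax}
\cR(\balpha,\cA)=\inf_{x\in\cX(\balpha)}\max_{H\in\cA}r_H(x)+o(1).
\end{equation}
The proposed procedure attains \eqref{minimax} if $x$ is within $o(1)$ of optimal and $\epsilon\to0$ slowly enough.
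\end{corollary}
\begin{proof}
By Theorem \ref{thm:lb}, adding $o(1)$ to every coordinate maps the first set into the second. By Theorems \ref{thm:err} and \ref{thm:ub}, adding $C\epsilon+o(1)$ maps the second into the first, for every $\epsilon$.
\end{proof}

In a non-arithmetic model the procedure does not use $U$. The results above then hold unchanged for the non-randomized class of \cite{Xing}. Similarly, since $\hat D\in\cA$, they hold if all decisions are required to lie in $\cA$.

\begin{corollary}\label{cor:logK}
In a non-arithmetic model, with $I_{\min}:=\min_{k,\,i\ne j}I^k_{i,j}$, every $\cA$ satisfies
\[
\limsup_{\kappa\to0}\cR(\balpha,\cA)\le\frac1{I_{\min}}\log\frac{K(M-1)}{\log2}.
\]
\end{corollary}
\begin{proof}
Let $\theta:=\log 2/(K(M-1))$ and $x_{H,A}:=\theta^{|H\triangle A|}$. This is an allocation, because $\sum_{H\ne A}x_{H,A}\le(1+(M-1)\theta)^K-1\le1$. Now use $I_{H,A}\ge|H\triangle A|\,I_{\min}$ in \eqref{rna}.
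\end{proof}

\section{Examples}\label{sec:ex}
In this section, we evaluate the minimax regret. We take all levels equal to $\alpha\to0$ and assume that each $Y_{H,A}(1)$ has finite variance under $\Pro_H$. Then \eqref{alloc} reads $\sum_{H\in\Alt_{i,j}(A)}x_{H,A}\le1$, so the set $\cX$ of allocations does not depend on $\alpha$.

Let $\cN(H)$ be the set of \emph{nearest alternatives} of $H$, i.e., the minimizers of $I_{H,A}$ over $A\in\cA\setminus\{H\}$. Let $(\xi_A)_{A\in\cN(H)}$ be a centered Gaussian vector with the $\Pro_H$-covariance of $(Y_{H,A}(1))_{A\in\cN(H)}$. Put
\[
p^*_{H,A}:=\Pro\big(\xi_A<\xi_B\text{ for all }B\in\cN(H)\setminus\{A\}\big)
\]
for $A\in\cN(H)$, and $p^*_{H,A}:=0$ otherwise. We say that $\cA$ has a \emph{conflict} if there are $H\ne H'$ in $\cA$, $A\in\cN(H)\cap\cN(H')$ and $i\ne j$ such that $H,H'\in\Alt_{i,j}(A)$. In words, two configurations have a common nearest alternative and make an error of the same type relative to it.

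\begin{proposition}\label{prop:ex}
Under the assumptions of this section:
\begin{itemize}
\item[(i)] $p_{H,A}\to p^*_{H,A}$, and $p^*_{H,A}>0$ for every $A\in\cN(H)$.
\item[(ii)] If $\cA$ has no conflict, then $\cR(\balpha,\cA)\to0$. Otherwise $\liminf\cR(\balpha,\cA)>0$.
\item[(iii)] In a non-arithmetic model,
\[
\cR(\balpha,\cA)\to\rho(\cA):=\inf_{x\in\cX}\max_{H\in\cA}\sum_{A\in\cN(H)}\frac{p^*_{H,A}}{I_{H,A}}\log\frac1{x_{H,A}}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

The models below are assumed non-arithmetic. Pairs with $A\notin\cN(H)$ can be ignored in computing $\rho(\cA)$, as they may be given arbitrarily small shares. If the model is invariant under permutations of the streams, then by convexity and averaging we may also restrict to invariant allocations.

\subsection{No prior information}\label{ex:none}
Let $\cA=[M]^K$, and let $f^k_i$ be the Gaussian density on $\mathbb R^M$ with identity covariance and mean $\sqrt I$ times the $i$th unit vector. Then all $I^k_{i,j}$ equal $I$. The nearest alternatives of $H$ are its $K(M-1)$ single-stream changes, and $p^*_{H,\cdot}$ is uniform on them by symmetry.

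Suppose $A$ arises from $H$ by moving one stream from $i$ to $j$. Then $|A_j|=|H_j|+1$ configurations compete for the level of type $(j,i)$ under $A$, and an invariant allocation gives them equal shares. Hence
\[
\rho([M]^K)=\frac1I\max_H\sum_{i\ne j}\frac{|H_i|}{K(M-1)}\log(|H_j|+1)\le\frac1I\log\Big(1+\frac KM\Big).
\]
The inequality follows from Jensen's inequality and $\sum_{i\ne j}|H_i||H_j|\le K^2(M-1)/M$. It is an equality when $M$ divides $K$.

For comparison, the analytic thresholds of \cite[Theorem IV.1]{Xing}, which are acknowledged there to be conservative, give $\Pro_A(D=H)\le\alpha/(M^K-(M-1)^K)\le\alpha M^{1-K}$. By Theorem \ref{thm:lb}, their regret is at least $(K-1)(\log M)/I-o(1)$ under every configuration.

\subsection{Known exact numbers}
Let $\cA=\{H:|H_i|=K_i\text{ for all }i\}$ with all $K_i\ge1$, and let the densities not depend on $k$. Suppose that a unique directed cycle $i_1\to\cdots\to i_m\to i_{m+1}=i_1$ of $m\ge2$ distinct hypotheses minimizes $\sum_lI^1_{i_l,i_{l+1}}$. Every alternative decomposes into such cycles, so $\cN(H)$ consists of the $K_{i_1}\cdots K_{i_m}$ rotations along the minimizing one. Each $A$ is in turn nearest to that many configurations, and they all make the same types of errors. Therefore
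\[
\rho(\cA)=\frac{\log K_{i_1}+\cdots+\log K_{i_m}}{I^1_{i_1,i_2}+\cdots+I^1_{i_m,i_1}}.
\]
Simultaneous optimality within $o(1)$ is thus possible exactly when each hypothesis on the cycle is followed by one stream.

For $M=2$ the formula gives $\log(K_1K_2)/(I^1_{1,2}+I^1_{2,1})$. For decisions in $\cA$, the constraints in this case are just $\Pro_A(D\ne A)\le\alpha$. So Lorden's simultaneous $o(1)$ optimality does not extend to constraints on the total error probability under each hypothesis. Such an extension is stated in equation (18) of the arXiv version of \cite{BT}, and it fails in this example when $K\ge3$.

\subsection{Known lower bounds}
Let $M=2$ and $\cA=\{H:|H_1|\ge K-1\}$, so that there is at most one signal. The streams may be different. The configuration with a signal in stream $k$ has the null configuration as its only nearest alternative, at divergence $I^k_{2,1}$. These $K$ configurations share one level, and there is no other conflict. The limiting region of regrets is therefore
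\[
v_{\mathrm{null}}\ge0,\qquad\sum_{k=1}^K\exp(-I^k_{2,1}v_k)\le1,
\]
and $\rho(\cA)$ solves $\sum_k\exp(-I^k_{2,1}\rho)=1$. This is the counterpart, for identifying the signal, of the trade-off studied in \cite{FT} for detecting it. If all divergences equal $I$, then $\rho(\cA)=(\log K)/I$. Hence for $M=2$ the bound of Corollary \ref{cor:logK} is sharp to within $0.37/I$, for every $K$.

\section{Extension to unrestricted error levels}\label{sec:rates}
In this section, we drop the condition $\kappa\to0$. A level then has a second use. By stopping early with a wrong decision, with probability of order $\amax$, a procedure may save a number of observations of order $\kappa$ on average. The next theorem shows that the effect on the minimax regret is only logarithmic in $\kappa$.

\begin{theorem}\label{thm:rates}
\begin{itemize}
\item[(i)] Under \eqref{assump}, for every $\cA$ and all levels $\balpha$,
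\[
\cR(\balpha,\cA)\le C\log(2+\kappa).
\]
\item[(ii)] Take the Gaussian densities of Section \ref{ex:none} with $K=2$ and $M=3$, and let $\cA=\{(1,1),(2,3)\}$. Let $\alpha_{2,1}=\beta$ and let all other levels equal $\alpha$, where $\beta\le\alpha\le1/12$. If $\kappa=\alpha|\log\beta|\ge e$, then
\[
\cR(\balpha,\cA)\ge\frac{1-6\alpha}{2I}\,(\log\kappa-\log\log\kappa)-C.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

In (ii), $x\equiv1$ is an allocation and has zero regret. Hence the condition $\kappa\to0$ in Corollary \ref{cor:main} cannot be replaced by $\amax\to0$, even when $\kappa$ stays bounded.

\section{Conclusion and discussions}\label{sec:concl}
We have reduced the simultaneous minimization of expected sample sizes, up to $o(1)$, to a convex allocation problem, for any prior information and any number of hypotheses. The value of this problem is the price of using one procedure under all configurations.

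Several questions remain. When $\kappa$ does not vanish, we obtain only the worst-case order of the regret. Our remainder terms come with no rate and are not claimed to be uniform in $K$. Finally, we have not treated composite hypotheses, or error metrics that tolerate some mistakes \cite{SF19}, under which a configuration has several acceptable decisions.

\appendices

\section{Proofs in Sections \ref{sec:lb} and \ref{sec:meth}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:err}]
By the strong law, $\hat T\le\hat T_H<\infty$ a.s.\ under $\Pro_H$. We claim that
\begin{equation}\label{dom}
\hat T_H\ge\tau_H(b_H).
\end{equation}
Let $n$ satisfy the conditions in \eqref{proc}, and let $A\in\cA\setminus\{H\}$ lie outside $\widetilde{\Alt}(H)$. Choose $i\ne j$ with $A\in\Alt_{i,j}(H)$ and $\bar\alpha_{H,A}=\alpha_{j,i}$. There is a minimal element $B$ of $\Alt_{i,j}(H)$ with $B\prec A$, and $\bar\alpha_{H,B}\le\alpha_{j,i}=\bar\alpha_{H,A}$. The sum defining $Y_{H,A}(n)$ contains all terms of $Y_{H,B}(n)$ and at least one more, and every term is at least $g$. So
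\[
Y_{H,A}(n)\ge b_{H,B}+g\ge b_{H,A}+\log(\bar\alpha_{H,A}/\bar\alpha_{H,B})\ge b_{H,A},
\]
which proves \eqref{dom}. By \eqref{dom} and \eqref{calib}, $\Pro_A(\hat D=H)\le x^\epsilon_{H,A}\bar\alpha_{H,A}$ for all $H\ne A$. Summing over $H\in\Alt_{i,j}(A)$ and applying \eqref{alloc} to $x^\epsilon$ completes the proof.
\end{proof}

For the remaining proofs, fix $H\in\cA$ and drop it from the notation, so that $\Exp=\Exp_H$, $p_A=p_{H,A}$, and so on. Sums are over $A\in\cA\setminus\{H\}$, and a term with the factor $p_A=0$ is zero. Define
\[
Q(x):=\Exp[\tau(a)]+\sum_A\frac{p_A}{I_A}\Big[\psi_A\Big(\log\frac{p_A\nu_A}{x_A\bar\alpha_A}\Big)-a_A\Big].
\]
Then $Q$ is nonincreasing in each coordinate and $r_H(x)=Q(x)-Q(\mathbf 1)$. For $x$ with entries in $[0,1]$, and with $x^\epsilon,t,s$ as in \eqref{ts}, also define
\[
Q^\epsilon(x):=\Exp[\tau(a)]+\sum_A\frac{p_A}{I_A}\big[\psi_A(t_A)-a_A\big].
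\]
The function $\psi_A$ is increasing and Lipschitz, $p\log(1+\epsilon/p)\le\epsilon$, and $x^\epsilon\ge(1-\epsilon)x$. Hence
\begin{equation}\label{Qcomp}
Q(x^\epsilon)\le Q^\epsilon(x)\le Q(x^\epsilon)+C\epsilon,\qquad\text{and}\qquad Q(x^\epsilon)\le Q(x)+C\epsilon\ \text{ if }x>0.
\end{equation}
Further, $\log(\epsilon\nu_A)\le t_A-|\log\bar\alpha_A|\le\log(2|\cA|/\epsilon)$. So for fixed $\epsilon$, the quantities $s_A-a_A$, $b^0_A-a_A$, $\psi_A(t_A)-a_A$ and $g$ are bounded uniformly in $\balpha$, $x$ and $U$. This allows us to apply Lemma \ref{lem:shift} with base point $a$.

\begin{lemma}\label{lem:conv}
Fix $\epsilon\in(0,1/2)$. For $(T,D)\in\Delta(\balpha,\cA)$, let $x_A:=\Pro_A(D=H)/\bar\alpha_A$. As $\kappa\to0$, uniformly over $\Delta(\balpha,\cA)$,
\[
\Exp[T]\ge Q^\epsilon(x)-C\epsilon-o(1).
\]
Moreover, with $\bar a_A:=|\log\bar\alpha_A|$, for all levels we have
\begin{equation}\label{crude}
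(1-\asum)\,\Exp[\tau(\bar a)]\le\cL_H+C.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\Exp[T]<\infty$. Given a vector $b'$, let $T'=T$ on $\{D=H\}$. On $\{D\ne H\}$, let $T'$ be $T$ plus the time $\tau(b')$ computed from the observations after $T$. Since $\Pro_H(D\ne H)\le\asum$, the strong Markov property and \eqref{wald} give
\[
\Exp[T']\le\Exp[T]+\asum\Exp[\tau(b')],\qquad
\Exp\big[e^{-Y_A(T')}\big]=\Pro_A(T'<\infty)\le x_A\bar\alpha_A+e^{-b'_A}.
\]
Let $u_A:=\gamma_A/(\nu_AI_A)$. Applying Lemma \ref{lem:lagr} to $T'$, we obtain for every $b$
\begin{equation}\label{master}
\Exp[T]\ge\Exp\Big[\tau(b)+\max_Au_Ae^{b_A-Y_A(\tau(b))}\Big]-\sum_Au_Ae^{b_A}\big(x_A\bar\alpha_A+e^{-b'_A}\big)-\asum\Exp[\tau(b')].
\end{equation}
Since $x_A\le1$, the choice $b=b'=\bar a$ proves \eqref{crude}.

Next choose $b=s$ and $b'_A=\log(|\cA|/(\epsilon\bar\alpha_A))$. By Lemma \ref{lem:mean}, the last term of \eqref{master} vanishes as $\kappa\to0$. Also,
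\[
e^{s_A}\big(x_A\bar\alpha_A+e^{-b'_A}\big)\le\frac{e^{s_A}x^\epsilon_A\bar\alpha_A}{1-\epsilon}
=\frac{p_A+\epsilon}{1-\epsilon}\,\nu_Ae^{s_A-t_A}\le p_A\nu_Ae^{s_A-t_A}+4\epsilon.
\]
Evaluating the first term of \eqref{master} by Lemma \ref{lem:shift}, we get
\[
\Exp[T]\ge\Exp[\tau(a)]+\sum_A\frac{p_A}{I_A}\big[s_A-a_A+\gamma_A(1-e^{s_A-t_A})\big]-C\epsilon-o(1).
\]
The bracket equals $\psi_A(t_A)-a_A$, as required.
\end{proof}

\begin{lemma}\label{lem:ach}
Fix $\epsilon\in(0,1/2)$. As $\amax\to0$, uniformly in $x\in\cX(\balpha)$, we have $\Exp[\hat T]\le Q^\epsilon(x)+o(1)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:shift} conditionally on $U$, taking unit vectors for $u$. With \eqref{wald} and \eqref{b0}, this gives
\[
\Exp[\tau(b^0)]=Q^\epsilon(x)+o(1),\qquad
\Pro_A(\tau(b^0)<\infty)=e^{-t_A}\big(p_A\nu_A+o(1)\big)=x^\epsilon_A\bar\alpha_A\,\frac{p_A+o(1)}{p_A+\epsilon}.
\]
Thus $m_H=0$ for small $\amax$, uniformly in $x$. Write $\tau:=\tau(b^0)$. As $\hat T\le\hat T_H$, it remains to show that $\Exp[\hat T_H-\tau]\to0$.

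Let $\Lambda(n):=\min_{k,\,j\ne H^k}(\ell^k_{H^k}(n)-\ell^k_j(n))$ and $V:=(g-\Lambda(\tau))^+$. If $V=0$, then $\hat T_H=\tau$ by \eqref{dom}. Otherwise, the conditions in \eqref{proc} hold as soon as all the walks $\ell^k_{H^k}-\ell^k_j$ simultaneously exceed their values at $\tau$ by $V$ or more. Lemma \ref{lem:mean}, applied to the single-stream changes of $H$, therefore gives
\[
\Exp[\hat T_H-\tau]\le C\,\Exp\big[(1+V)1\{V>0\}\big].
\]
Here $V\le g-\inf_n\Lambda(n)$, where $g$ is bounded and $\inf_n\Lambda(n)$ is integrable by Ville's inequality. Since $\Lambda(n)\to\infty$ a.s., and $\tau\to\infty$ a.s.\ uniformly in $x$, we have $\Pro(V>0)\to0$ uniformly in $x$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lb} and \ref{thm:ub}]
We first show that
\begin{equation}\label{LH}
\cL_H=Q(\mathbf 1)+o(1)\qquad\text{as }\kappa\to0.
\end{equation}
Lemma \ref{lem:conv}, \eqref{Qcomp} and the monotonicity of $Q$ give $\cL_H\ge Q(\mathbf 1)-C\epsilon-o(1)$. For the other direction, let $x_{H,A}=1-\epsilon$ for all $A$, and $x_{H',A}=\epsilon/|\cA|$ for $H'\ne H$. This is an allocation. Theorem \ref{thm:err}, Lemma \ref{lem:ach} and \eqref{Qcomp} give $\cL_H\le Q(\mathbf 1)+C\epsilon+o(1)$. As $\epsilon$ is arbitrary, \eqref{LH} follows.

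For Theorem \ref{thm:lb}, note that the array $x_{H,A}=\Pro_A(D=H)/\bar\alpha_{H,A}$ has entries in $[0,1]$ and satisfies \eqref{alloc}. Hence $x^\epsilon\in\cX(\balpha)$, and it differs from $x$ by at most $\epsilon$ in each entry. Lemma \ref{lem:conv}, \eqref{Qcomp} and \eqref{LH} yield
\[
\Exp_H[T]\ge\cL_H+r_H(x^\epsilon)-C\epsilon-o(1)\qquad\text{for all }H\in\cA,
\]
uniformly over $\Delta(\balpha,\cA)$. Letting $\epsilon\to0$ slowly enough as a function of $\kappa$ proves the theorem.

The first claim of Theorem \ref{thm:ub} follows from Lemma \ref{lem:ach}, \eqref{Qcomp} and \eqref{LH}. For the second, fix $\epsilon$ and let $\amax\to0$. Since $a\le\bar a$, Lemma \ref{lem:ach} gives $\cL_H\le\Exp[\hat T]\le\Exp[\tau(\bar a)]+O(1)$. Now use \eqref{crude} and $\Exp[\tau(\bar a)]\to\infty$.
\end{proof}

\section{Proofs in Sections \ref{sec:ex} and \ref{sec:rates}}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
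(i) Fix $H$ and drop it from the notation. Since $\sigma_A(a_A)/|\log\alpha|\to1/I_A$ a.s., we have $p_A\to0$ for $A\notin\cN(H)$. Let $I_*$ be the common drift on $\cN(H)$, and let $n$ be the integer part of $|\log\alpha|/I_*$.

For $A\in\cN(H)$, write $\sigma=\sigma_A(a_A)$. Tightness of the overshoot gives $Y_A(\sigma)=nI_*+O_{\Pro}(1)$. Since $\sigma/n\to1$, Kolmogorov's inequality gives $Y_A(\sigma)-\sigma I_*=Y_A(n)-nI_*+o_{\Pro}(\sqrt n)$. Hence
\[
I_*(\sigma_A(a_A)-n)/\sqrt n=-(Y_A(n)-nI_*)/\sqrt n+o_{\Pro}(1),
\]
and these variables converge jointly in law to $(-\xi_A)_A$. For distinct $A,B\in\cN(H)$, the variable $Y_A(1)-Y_B(1)$ has mean zero and is not a.s.\ zero. So $\xi_A\ne\xi_B$ a.s., and $p_A\to p^*_A$.

Suppose $p^*_A=0$ for some $A\in\cN(H)$. The support of $(\xi_B-\xi_A)_{B\ne A}$ is then a linear subspace that misses the open positive orthant, so it is orthogonal to some probability vector $w$. As the drifts are equal, this means $Y_A(1)=\sum_Bw_BY_B(1)$ a.s. By convexity, $e^{-Y_A(1)}\le\sum_Bw_Be^{-Y_B(1)}$, and both sides have mean one. Strict convexity then forces $Y_B(1)=Y_A(1)$ a.s.\ whenever $w_B>0$. This contradicts $\Pro_A\ne\Pro_B$.

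(ii) By the bounds on the slope of $\psi$, \eqref{r} lies between two positive constant multiples of \eqref{rna}. In a conflict, every allocation has $x_{H,A}\le1/2$ or $x_{H',A}\le1/2$. So $\liminf\cR>0$ by (i) and \eqref{minimax}. If there is no conflict, let $x_{H,A}=1-\epsilon$ for $A\in\cN(H)$ and $x_{H,A}=\epsilon/|\cA|$ otherwise. This is an allocation, and $r_H(x)\le C\epsilon+o(1)$ for all $H$.

(iii) Replacing $x$ by $x^\epsilon$ increases \eqref{rna} by at most $C\epsilon$, whatever the probabilities $p_{H,A}$ are. On allocations whose entries are at least $\epsilon/|\cA|$, \eqref{rna} converges uniformly by (i). Hence the infimum in \eqref{minimax} converges to $\rho(\cA)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
(i) Put $\eta:=1/(2+\kappa)$ and $m:=\log(|\cA|/\eta)$. For each $H\in\cA$, define a pair $(T_H,D^{(H)})$ by an initial coin toss. With probability $1-\eta$, it is a reliable procedure whose expected sample size under $H$ is at most $\cL_H+1$. With probability $\eta$, it is $(\tau_H(\bar a),H)$, with $\bar a$ as in Lemma \ref{lem:conv}. Append a confirmation stage:
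\[
S_H:=\inf\{n\ge T_H:Y_{H,A}(n)-Y_{H,A}(T_H)\ge m\text{ for all }A\in\cA\setminus\{H\}\}.
\]
Stop at $\min_HS_H$, and report $D^{(H)}$ for a minimizing $H$.

Fix $A\in\cA$ and $i\ne j$. Under $\Pro_A$ the procedure terminates, because $S_A<\infty$ a.s. The $\Pro_A$-probability that $T_H<\infty$ and $D^{(H)}$ makes an error of type $(i,j)$ is at most $\alpha_{i,j}$ if $H\ne A$, and at most $(1-\eta)\alpha_{i,j}$ if $H=A$. For $H\ne A$, the conditional probability of $S_H<\infty$ given $\cF(T_H)$ is at most $e^{-m}$. So the total probability of an error of type $(i,j)$ is at most $(1-\eta+|\cA|e^{-m})\alpha_{i,j}=\alpha_{i,j}$.

By \eqref{crude} and Lemma \ref{lem:mean}, $\Exp_H[\tau_H(\bar a)]\le\cL_H+C(1+\kappa)$. Using Lemma \ref{lem:mean} once more for the confirmation stage,
\[
\Exp_H[S_H]\le\cL_H+1+C\eta(1+\kappa)+C(1+m)\le\cL_H+C\log(2+\kappa).
\]

(ii) Let $H=(1,1)$ and $A=(2,3)$, so that $I_{H,A}=I_{A,H}=2I$. For $\eta\in(0,1]$, consider the sequential probability ratio test that selects $H$ when $Y_{H,A}\ge|\log\beta|$ and $A$ when $Y_{H,A}\le\log(\eta\alpha)$. It is reliable. The mean overshoots of a Gaussian walk are bounded \cite{Lorden70}, so $\eta=1$ gives $2I\cL_A\le|\log\alpha|+C$.

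The test remains reliable if we instead stop at time one and report $(2,2)$ or $(3,3)$, each with probability $(1-\eta)\alpha$. Such decisions are allowed, here as in \cite{Xing}. Letting $\eta\to0$ gives $2I\cL_H\le(1-2\alpha)|\log\beta|+C$.

Now take any reliable $(T,D)$ with finite expected sample sizes, and write $\Pro_H(D=A)=y\alpha$. Under $H$, the decision $A$ makes errors of both types $(1,2)$ and $(1,3)$, so $\Pro_H(D\ne H)\le(2-y)\alpha$. Also $\Pro_A(D\ne A)\le6\alpha$ and $\Pro_A(D=H)\le\beta$. Wald's identity and the data processing inequality give
\[
2I\,\Exp_H[T]\ge\Pro_H(D=H)\log\frac1{\Pro_A(D=H)}-\log2,
\]
and likewise with $H$ and $A$ exchanged. Therefore
\[
2I(\Exp_H[T]-\cL_H)\ge y\kappa-C,\qquad
2I(\Exp_A[T]-\cL_A)\ge(1-6\alpha)\log(1/y)-C.
\]
Use the first bound if $y\ge(\log\kappa)/\kappa$, and the second otherwise.
\end{proof}

\section{Supporting lemmas}\label{app:lem}
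Fix $H$ and any nonempty $\cB\subseteq[M]^K\setminus\{H\}$, and drop $H$ from the notation. The indices $A,B$ range over $\cB$, and $\tau(b)$ is defined as in \eqref{tau} with $\cB$ in place of $\cA\setminus\{H\}$.

By \eqref{assump}, the laws of one observation vector are mutually absolutely continuous. So $e^{-Y_A}$ is a mean-one martingale under $\Pro=\Pro_H$, and $Y_A(1)$ is integrable and not constant. Ville's inequality and Wald's likelihood ratio identity give
\begin{equation}\label{wald}
\Pro\big(\inf_nY_A(n)<-w\big)\le e^{-w},\qquad\Pro_A(T<\infty)=\Exp\big[e^{-Y_A(T)}\big]
\end{equation}
for $w\ge0$ and every $\Pro$-a.s.\ finite stopping time $T$. We also use two classical results.

\emph{Renewal theorem} (applied to the ladder heights; see \cite[Chapters 2 and 3]{Gut}). For a random walk with finite positive mean, as $t\to\infty$ in $G_A$, the overshoot $Y_A(\sigma_A(t))-t$ converges in law to a finite random variable, and
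\begin{equation}\label{blackwell}
\Exp[\sigma_A(t+c)]-\Exp[\sigma_A(t)]\to c/I_A\qquad\text{for }c\in G_A.
\end{equation}
By monotonicity, \eqref{blackwell} is uniform over bounded $c$. The overshoots are also tight as $t\to\infty$ in $\mathbb R$, since rounding $t$ up to $G_A$ changes them by at most $d_A$.

\emph{Esseen's inequality} \cite[Section 6]{Esseen}. If the step of a random walk $S_n$ in $\mathbb R^q$ is not supported on an affine hyperplane, then for each $R>0$ there is a constant $C_R$ such that $\sup_z\Pro(\|S_n-z\|_\infty\le R)\le C_Rn^{-q/2}$ for all $n\ge1$. No moments are required.

\begin{lemma}\label{lem:mean}
For all $b\in\mathbb R^{\cB}$, we have $\Exp[\tau(b)]\le C(1+\max_Ab_A^+)$.
\end{lemma}
\begin{proof}
By the strict Jensen inequality, $\varrho:=\max_A\Exp[e^{-Y_A(1)/2}]<1$. Markov's inequality gives $\Pro(\tau(b)>n)\le\min\{1,\sum_Ae^{b_A/2}\varrho^n\}$. Sum over $n\ge0$.
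\end{proof}

The next lemma says that two of the walks are unlikely to be near their thresholds at the same time.

\begin{lemma}\label{lem:corner}
For $A\ne B$ and $R>0$,
\[
\lim_{t\to\infty}\ \sup_{t'\in\mathbb R}\ \Pro\big(\exists\,n:\ |Y_A(n)-t|\le R,\ |Y_B(n)-t'|\le R\big)=0.
\]
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1/2)$. By the strong law, with probability tending to one, every $n$ with $|Y_A(n)-t|\le R$ lies in the window $[(1-\delta)t/I_A,(1+\delta)t/I_A]$.

Suppose that $(Y_A(1),Y_B(1))$ is not supported on a line. By Esseen's inequality with $q=2$, each $n$ contributes at most $C_R/n$. The sum over the window is at most $4C_R\delta+o(1)$, and $\delta$ is arbitrary.

Otherwise, as $Y_A(1)$ is not constant, $Y_B(1)=\theta Y_A(1)+v$ a.s.\ for some constants $\theta,v$. Suppose $v=0$. Then $\theta=I_B/I_A>0$, and the strictly convex function $z\mapsto\Exp[e^{-zY_A(1)}]$ equals one at $0$, $1$ and $\theta$. This forces $\theta=1$ and $\Pro_A=\Pro_B$, which is impossible. So $v\ne0$. The identity $Y_B(n)-\theta Y_A(n)=vn$ then confines $n$ to a deterministic set of at most $1+2R(1+|\theta|)/|v|$ integers. By Esseen's inequality with $q=1$, each of these that lies in the window contributes $O(t^{-1/2})$.
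\end{proof}

For $b\in\mathbb R^{\cB}$, let $p_A(b)$ be the probability that $A$ maximizes $\sigma_B(b_B)$ over $B$, with the same rule for ties as before. Thus $p_A=p_A(a)$ when $\cB=\cA\setminus\{H\}$.

\begin{lemma}\label{lem:shift}
Fix $c_0>0$ and $u\in[0,\infty)^{\cB}$. Let $b,c\in\prod_AG_A$ with $\|c\|_\infty\le c_0$, and put $Z_A:=Y_A(\tau(b+c))-b_A-c_A\ge0$. As $\min_Ab_A\to\infty$, uniformly in $c$,
\begin{align}
\Exp[\tau(b+c)]-\Exp[\tau(b)]&=\sum_Ap_A(b)\,c_A/I_A+o(1),\label{shift1}\\
\Exp\big[\max_Au_Ae^{-Z_A}\big]&=\sum_Au_A\,p_A(b)\,\nu_A+o(1).\label{shift2}
\end{align}
\end{lemma}
\begin{proof}
Take $R>2c_0$. We write $\approx$ for equality up to a term that vanishes, uniformly in the shifts, when first $\min_Ab_A\to\infty$ and then $R\to\infty$. Neither side of \eqref{shift1} or \eqref{shift2} depends on $R$, so it suffices to prove them with $\approx$.

\emph{Step 1: one walk lags behind all others.} Let $S_A:=\sigma_A(b_A-R)$, let $O_A:=Y_A(S_A)-(b_A-R)$ be the overshoot, and define
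\[
F_A:=\{O_A\le R/2\}\cap\{Y_B(S_A)\ge b_B+R\text{ for all }B\ne A\}\in\cF(S_A).
\]
On $F_A$ we have $\sigma_A(b_A)>S_A\ge\sigma_B(b_B)$ for all $B\ne A$. So these events are disjoint and $\Pro(F_A)\le p_A(b)$.

Consider the event that, for every $B$, we have $O_B\le R/2$ and $Y_B(n)\ge Y_B(S_B)-R$ for all $n\ge S_B$. Its probability is $\approx1$, by tightness of the overshoots and \eqref{wald}. On this event, let $A$ maximize $S_A$. Then $|Y_A(S_A)-b_A|\le R$, and $Y_B(S_A)\ge b_B-2R$ for every $B$. If $F_A$ fails, some $B\ne A$ therefore has $|Y_B(S_A)-b_B|\le2R$. By Lemma \ref{lem:corner} and a union bound over pairs, the probability of this tends to zero. Hence $\sum_A\Pro(F_A)\approx1$. Since $\sum_Ap_A(b)=1$, it follows that $\Pro(F_A)\approx p_A(b)$ for each $A$.

Let $F'_A$ be the part of $F_A$ on which $Y_B(n)\ge b_B+R/2$ for all $n\ge S_A$ and all $B\ne A$. By \eqref{wald}, $\Pro(F_A\setminus F'_A)\le|\cB|e^{-R/2}$. On $F'_A$, for every admissible $c$,
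\begin{equation}\label{onF}
\tau(b+c)=\sigma_A(b_A+c_A),\qquad Z_B\ge R/2-c_0\quad\text{for }B\ne A.
\end{equation}
On $F_A$, the remaining distance $b_A+c_A-Y_A(S_A)$ belongs to $G_A$ and is at least $R/2-c_0$. We can therefore apply the strong Markov property at $S_A$, followed by the renewal theorem.

\emph{Step 2: proof of \eqref{shift2}.} The integrand is bounded, so Step 1 gives
\[
\Exp\big[\max_Au_Ae^{-Z_A}\big]\approx\sum_Au_A\,\Exp\big[1_{F_A}e^{b_A+c_A-Y_A(\sigma_A(b_A+c_A))}\big]
\approx\sum_Au_A\Pro(F_A)\nu_A\approx\sum_Au_Ap_A(b)\nu_A.
\]

\emph{Step 3: proof of \eqref{shift1}.} Let $c'\le c''$ be two admissible shifts, and put
\[
N:=\tau(b+c'')-\tau(b+c'),\qquad N_A:=\sigma_A(b_A+c''_A)-\sigma_A(b_A+c'_A).
\]
These variables are nonnegative. By the strong Markov property, each is stochastically smaller than $\tau(2c_0\mathbf 1)$, which is integrable by Lemma \ref{lem:mean}. So they are uniformly integrable. By \eqref{onF}, $N=N_A$ on $F'_A$. Step 1 and \eqref{blackwell} now give
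\[
\Exp[N]\approx\sum_A\Exp[1_{F_A}N_A]\approx\sum_Ap_A(b)(c''_A-c'_A)/I_A.
\]
Apply this with $c'_A=\min\{c_A,0\}$, once for $c''=c$ and once for $c''=0$, and subtract.
\end{proof}

The last lemma is a non-asymptotic comparison of the kind used by Lorden \cite{Lorden77}. In the non-arithmetic case, $1/u_A=\nu_AI_A$ is his $L$-number.

\begin{lemma}\label{lem:lagr}
Let $u_A:=\gamma_A/(\nu_AI_A)$. For every $b\in\mathbb R^{\cB}$ and every stopping time $T\ge0$ with $\Exp[T]<\infty$,
\begin{equation}\label{lagr}
\Exp\Big[T+\sum_Au_Ae^{b_A-Y_A(T)}\Big]\ge\Exp\Big[\tau(b)+\max_Au_Ae^{b_A-Y_A(\tau(b))}\Big].
\end{equation}
\end{lemma}
\begin{proof}
By conditioning on $U$, it suffices to consider non-randomized stopping times. Below, $T$ ranges over those with finite mean. Recall from \eqref{wald} that $\Exp[e^{-Y_A(T)}]\le1$. The numbers $z\ge0$ such that
\[
\Exp[T]\ge z\big(1-\Exp[e^{-Y_A(T)}]\big)\qquad\text{for all }T
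\]
form a closed interval $[0,\lambda_A]$. We have $\lambda_A\ge1$, because the bracket is at most $\Pro(T\ge1)$. We have $\lambda_A<\infty$, as the choice $T=\sigma_A(1)$ shows. We first prove \eqref{lagr} with $\lambda_A$ in place of $u_A$, and then show that $\lambda_A=u_A$.

For $z\in(0,\infty)^{\cB}$, let
\[
W(z):=\inf_T\Exp\Big[T+\sum_Az_Ae^{-Y_A(T)}\Big].
\]
This function is finite and concave, hence continuous. If $z_A\le\lambda_A$ for all $A$, then keeping one term of the sum shows that $W(z)\ge\max_Az_A$.

If $z_A>\lambda_A$ for some $A$, there is a $T$ with $\Exp[T+z_Ae^{-Y_A(T)}]<z_A$. Each other term has mean at most $z_B$, so $W(z)<\sum_Bz_B$. The infimum is then unchanged if we exclude $T=0$, and conditioning on the first observation gives
\[
W(z)\ge1+\Exp\big[W\big((z_Be^{-Y_B(1)})_B\big)\big].
\]
Let $z_A(n):=\lambda_Ae^{b_A-Y_A(n)}$. Then $\tau=\tau(b)$ is the first time at which $z_A(n)\le\lambda_A$ for all $A$. So $n\wedge\tau+W(z(n\wedge\tau))$ is a nonnegative supermartingale, and Fatou's lemma yields
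\[
W(z(0))\ge\Exp[\tau+W(z(\tau))]\ge\Exp\big[\tau+\max_Az_A(\tau)\big].
\]
This is \eqref{lagr} with $\lambda_A$ in place of $u_A$.

To identify $\lambda_A$, apply this inequality with $\cB=\{A\}$ and $T=\sigma(t')$, omitting the index $A$. For all real $b$ and $t'$,
\[
\Exp[\sigma(t')]+\lambda e^b\,\Exp\big[e^{-Y(\sigma(t'))}\big]\ge\Exp[\sigma(b)]+\lambda e^b\,\Exp\big[e^{-Y(\sigma(b))}\big].
\]
If $d=0$, take $t'=b+c$ and let $b\to\infty$. The renewal theorem gives $c/I+\lambda\nu(e^{-c}-1)\ge0$ for all real $c$. The derivative at $c=0$ must vanish, so $\lambda=1/(\nu I)$.

If $d>0$, let $t\to\infty$ in $G$. The choice $b=t$, $t'=t+d$ gives $d/I\ge\lambda\nu(1-e^{-d})$. The choice $t'=t$ and $b\downarrow t$, for which $\sigma(b)=\sigma(t+d)$, gives the reverse inequality. So $\lambda=\gamma/(\nu I)$ in both cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Xing}
Y.~Xing, ``Sequential multiple testing with multiple hypotheses and prior information on the hypothesis configuration,'' arXiv:2606.00839, 2026.

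\bibitem{LS}
J.~Liu and Y.~Song, ``Sequential multiple testing: A second-order asymptotic analysis,'' arXiv:2603.04685, 2026.

\bibitem{TNB}
A.~Tartakovsky, I.~Nikiforov, and M.~Basseville, \emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. CRC Press, 2014.

\bibitem{BS}
J.~Bartroff and J.~Song, ``Sequential tests of multiple hypotheses controlling type I and II familywise error rates,'' \emph{J. Statist. Plann. Inference}, vol.~153, pp.~100--114, 2014.

\bibitem{SF17}
Y.~Song and G.~Fellouris, ``Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals,'' \emph{Electron. J. Stat.}, vol.~11, pp.~338--363, 2017.

\bibitem{SF19}
Y.~Song and G.~Fellouris, ``Sequential multiple testing with generalized error control: An asymptotic optimality theory,'' \emph{Ann. Statist.}, vol.~47, pp.~1776--1803, 2019.

\bibitem{Lorden77}
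G.~Lorden, ``Nearly-optimal sequential tests for finitely many parameter values,'' \emph{Ann. Statist.}, vol.~5, pp.~1--21, 1977.

\bibitem{BT}
J.~Bartroff and A.~G. Tartakovsky, ``Beyond boundaries: Gary Lorden's groundbreaking contributions to sequential analysis,'' arXiv:2403.18782, 2024.

\bibitem{FT}
G.~Fellouris and A.~G. Tartakovsky, ``Almost optimal sequential tests of discrete composite hypotheses,'' \emph{Statist. Sinica}, vol.~23, pp.~1717--1741, 2013.

\bibitem{DTV}
V.~P. Dragalin, A.~G. Tartakovsky, and V.~V. Veeravalli, ``Multihypothesis sequential probability ratio tests, Part II: Accurate asymptotic expansions for the expected sample size,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, pp.~1366--1383, 2000.

\bibitem{Lorden70}
G.~Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, vol.~41, pp.~520--527, 1970.

\bibitem{Gut}
A.~Gut, \emph{Stopped Random Walks: Limit Theorems and Applications}, 2nd ed. Springer, 2009.

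\bibitem{Esseen}
C.-G. Esseen, ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~9, pp.~290--308, 1968.

\end{thebibliography}

\end{document}
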